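# Attainable moderate deviations rates for estimators of nonrandom regression functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For equispaced regression on a known Hölder ball of order $\beta$, away from the boundary, we determine which families of pointwise and uniform moderate deviations bounds one estimator can satisfy. A family is attainable exactly when any two of its members obey an explicit inequality. Necessity is proved for Gaussian errors, even if the bounds are required only at each fixed regression function. Sufficiency needs only a finite variance. In the Gaussian model, it follows that no center gives confidence bands of optimal logarithmic level at two widths. It also follows that a rate-optimal pointwise risk raises the best sup-norm constant by exactly the factor $2^{1/(2\beta+1)}$.

## 1. Introduction

The observations studied in this paper are
$$Y_i=\mu(t_i)+\varepsilon_i,\qquad t_i=(i-1)/n,\qquad i=1,\dots,n,$$
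where $\mu$ is an unknown function on $[0,1]$ and, for each $n$, the errors are independent, identically distributed and centered.

Suppose that $\mu''$ is bounded and the errors have an exponential moment. Mokkadem and Pelletier (2016) show that $v_n$ times the uniform error of the kernel estimator with bandwidth $h_n$ satisfies a large deviations principle (LDP) with speed $nh_n/v_n^2$ and a quadratic rate function. Their conditions include $v_nh_n^2\to0$. They deduce the *logarithmic asymptotic level* of the associated confidence bands, that is, the exponential rate of the noncoverage probability (Mokkadem and Pelletier, 2006).

Their result has three notable features. One center serves all the half-widths $x/v_n$. The same center serves both the intervals and the band. The statements concern each fixed $\mu$. We determine how far a result with these features can be improved when any estimator is allowed.

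For a single width, the minimax problem is classical. Exact large deviations asymptotics are due to Korostelev (1996) and Korostelev and Leonov (1995); see also Puhalskii and Spokoiny (1998). The exact sup-norm constant is due to Korostelev (1993) and Donoho (1994a).

The results we know on simultaneous optimality in nonparametric problems hold up to constants. Ben-Hamou and Guyader (2023), following Devroye *et al.* (2016), and Ma *et al.* (2024) build estimators that serve many confidence levels. Schmidt-Hieber (2013) attains the optimal rates for all $L^p$ losses, $1\le p\le\infty$. Cai *et al.* (2007) study conflicts between local and global rates.

We give an exact answer on Hölder balls. Each bound is assigned a half-width $x$ and a cost $c$. For Gaussian errors, a family of bounds can be met by one estimator if and only if
$$\sqrt c+\sqrt{c'}\le\sqrt{J(x+x')}$$
for every two of its members, where $J$ is a power function defined below. A bound paired with itself gives back the classical constants. The other pairs give the exact price of serving several widths, or of serving intervals and bands together.

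Several tools are borrowed. The duality in Lemma 1 is that of optimal recovery (Donoho, 1994b). The max-min combination of pairwise affine estimators follows Juditsky and Nemirovski (2020). Independent random bumps are standard in sup-norm lower bounds, and summing bumps at separated scales is a standard route to lower bounds at a fixed function (see Antos *et al.*, 2000). The main new step is Lemma 2, which treats two unequal bounds, of the same or of different types, without loss in the exponent.

Section 2 contains the results and Section 3 their proofs.

## 2. Assumptions and Main Results

Fix positive numbers $\beta,L,B,\sigma$, which estimators may use. Let $m$ be the largest integer smaller than $\beta$. For a function $f$ of class $C^m$ on an interval, set
$$[f]=\sup_{s\ne t}\frac{|f^{(m)}(s)-f^{(m)}(t)|}{|s-t|^{\beta-m}}.$$
Let $\mathcal F$ be the set of functions on $[0,1]$ with $[\mu]\le L$ and $\|\mu\|_\infty\le B$. Let $\mathcal F^\circ$ be the subset of those that are $m+1$ times differentiable everywhere. For $\beta=2$, the functions in $\mathcal F^\circ$ satisfy the smoothness assumption of Mokkadem and Pelletier (2016).

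We use the following assumptions.

**(H1)** $v_n\to\infty$ and, with $b_n=v_n^{-1/\beta}$ and $w_n=nb_n/v_n^2$,
$$w_n\to\infty,\qquad \frac{\log(1/b_n)}{w_n}\to\lambda\in[0,\infty[.$$

**(H2)** $\mathcal E_n=[\rho_n,1-\rho_n]$, with $\rho_n\le1/4$ and $\rho_n/b_n\to\infty$.

**(H3)** The error law belongs to a given family $\mathcal P$ of centered laws with variance at most $\sigma^2$, over which $\varepsilon_1^2$ is uniformly integrable.

**(H′3)** The error law is $\mathcal N(0,\sigma^2)$.

In (H3), $\mathcal P$ may be any single centered law with variance $\sigma^2$. The uniform results of Mokkadem and Pelletier (2016) on the estimation error correspond to $\beta=2$ and $\lambda=0$.

Set $\kappa=\inf\{\int_{\mathbb R}H^2: H(0)=1,\ [H]\le1\}$. For $x\ge0$, define
$$J(x)=\frac1{2\sigma^2}\inf\Big\{\int_{\mathbb R}H^2: H(0)=x,\ [H]\le2L\Big\}=\frac{\kappa\,x^{2+1/\beta}}{2\sigma^2(2L)^{1/\beta}},$$
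where the second equality follows by scaling. It is known that $\kappa=4\beta^2/[(\beta+1)(2\beta+1)]$ for $\beta\le1$, and that $\kappa\approx1.528$ for $\beta=2$ (Leonov, 1997). The function $\sqrt J$ is strictly convex and superadditive.

### 2.1. Moderate deviations bounds

An estimator $T_n(t)$ is a jointly measurable function of $t$ and $Y_1,\dots,Y_n$ for which the suprema below are measurable. Its noncoverage probabilities are
$$p_n(\mu,y)=\sup_{t\in\mathcal E_n}\mathbb P_\mu\big(v_n|T_n(t)-\mu(t)|>y\big),\qquad q_n(\mu,y)=\mathbb P_\mu\Big(v_n\sup_{t\in\mathcal E_n}|T_n(t)-\mu(t)|>y\Big).$$

A *requirement* is a pair $(x,\gamma)\in[0,\infty[^2$ of one of two types.

- A *pointwise* requirement is met at $\mu$ if $p_n(\mu,y)=o(e^{-\gamma w_n})$ for all $y>x$. Its cost is $c=\gamma$.
- A *uniform* requirement is met at $\mu$ if $q_n(\mu,y)=o(e^{-\gamma w_n})$ for all $y>x$. Its cost is $c=\gamma+\lambda$.

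Two requirements $(x,\gamma)$ and $(x',\gamma')$, possibly identical, are *compatible* if their costs satisfy
$$\sqrt c+\sqrt{c'}\le\sqrt{J(x+x')}.\tag{1}$$

**Theorem 1 (Lower bound).** *Let (H1), (H2) and (H′3) hold, and consider two incompatible requirements. For every sequence of estimators, there is a fixed $\mu\in\mathcal F^\circ$ at which one of them is not met.*

**Theorem 2 (Attainability).** *Let (H1)–(H3) hold, and consider any family of requirements in which every two members, distinct or not, are compatible. Then one sequence of continuous estimators meets them all.*

*More precisely, for each member $(x,\gamma)$ and each $y>x$, there is $\eta>0$ such that the corresponding probability, $p_n(\mu,y)$ or $q_n(\mu,y)$, is at most $e^{-(\gamma+\eta)w_n}$ for large $n$, uniformly over $\mathcal F$ and $\mathcal P$.*

A first consequence concerns the speed of quadratic principles.

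**Corollary 1.** *Let (H1), (H2) and (H′3) hold, and let $a>0$. Suppose that, for every $\mu\in\mathcal F^\circ$, the sequence $v_n\sup_{\mathcal E_n}|T_n-\mu|$ satisfies a LDP with speed $(s_n)$ and rate function $x\mapsto ax^2$. Then $s_n=o(w_n)$.*

For $\beta=2$ and $s_n=nh_n/v_n^2$, we have $s_n/w_n=(v_nh_n^2)^{1/2}$. Thus, under (H1), no choice of estimator removes the restriction $v_nh_n^2\to0$ on the speed, even when a bound on $\mu''$ is known.

### 2.2. Application to confidence regions

#### 2.2.1. Logarithmic asymptotic levels

Let $\Gamma$ be a positive function on a set $\mathcal X\subset\,]0,\infty[$. We call $\Gamma$ *attainable* if, for some sequence of estimators,
$$\limsup_{n\to\infty}w_n^{-1}\log q_n(\mu,x)\le-\Gamma(x)\qquad\text{for all }x\in\mathcal X,\ \mu\in\mathcal F^\circ.$$
In words, the bands $T_n\pm x/v_n$ have logarithmic level at least $\Gamma(x)$ with speed $w_n$.

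**Corollary 2.** *Let (H1), (H2) and (H′3) hold. An attainable $\Gamma$ satisfies*
$$\sqrt{\Gamma(x)+\lambda}+\sqrt{\Gamma(y)+\lambda}\le\sqrt{J(x+y)}\qquad(x,y\in\mathcal X).\tag{2}$$
*The converse holds if $\mathcal X$ is open and $\Gamma$ is continuous. When $\lambda=0$, this gives the following.*

*(i) Every attainable $\Gamma$ is at most $2^{1/\beta}J$. Equality is possible at any one prescribed width, but never at two.*

*(ii) On $\mathcal X=\,]0,\infty[$, the largest attainable function is $J$.*

*(iii) On $\mathcal X=\,]x_0,Mx_0[$, with $x_0>0$ and $M>1$, the function $sJ$ with $s>0$ is attainable if and only if $s\le(1+M)^{2\nu}/(1+M^\nu)^2$, where $\nu=1+1/(2\beta)$.*

#### 2.2.2. The narrowest bands

In this subsection, we take
$$v_n^{-1}=\psi_n=(\log n/n)^{\beta/(2\beta+1)},$$
so that $w_n=\log n$ and $\lambda=1/(2\beta+1)$. We say that $(T_n)$ *has constant $C$* at $\mu$ if $q_n(\mu,y)\to0$ for all $y>C$. By Theorems 1 and 2, the smallest constant available at every $\mu\in\mathcal F^\circ$ for Gaussian errors is the Korostelev–Donoho constant
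$$C_0=\left(\frac{2\sigma^2L^{1/\beta}}{(2\beta+1)\kappa}\right)^{\beta/(2\beta+1)}.$$

**Corollary 3.** *Let (H2) and (H′3) hold, and set $C_1=2^{1/(2\beta+1)}C_0$.*

*(i) Suppose that, at every $\mu\in\mathcal F^\circ$, $(T_n)$ has constant $C$ and $p_n(\mu,y)\to0$ for all $y>0$. Then $C\ge C_1$.*

*(ii) Suppose that $(T_n)$ has constant $C$ uniformly over $\mathcal F$, and that $\sup_{\mathcal F}\mathbb E_\mu\int_{\mathcal E_n}|T_n-\mu|=o(\psi_n)$. Then $C\ge C_1$.*

*(iii) For any continuous estimators $\widetilde T_n$, there are estimators $T_n^*$ with constant $C_1$ uniformly over $\mathcal F$ such that, uniformly in $\mu\in\mathcal F$ and $t\in\mathcal E_n$,*
$$\mathbb E_\mu|T_n^*(t)-\mu(t)|^2\le\mathbb E_\mu|\widetilde T_n(t)-\mu(t)|^2+o\big(n^{-2\beta/(2\beta+1)}\big).$$

So an estimator that is exactly minimax in the sup-norm cannot have the minimax rate $n^{-\beta/(2\beta+1)}$ in any $L^p$, $1\le p<\infty$. Once the factor $2^{1/(2\beta+1)}$ is paid, there is no first-order loss in the pointwise quadratic risk.

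Following Mokkadem and Pelletier (2006), bands are called *asymptotic almost sure* if, with probability one, they cover $\mu$ for all large $n$. Here coverage is on $\mathcal E_n$. As in their 2016 paper, we take the samples for different $n$ to be independent.

**Corollary 4.** *Let (H2) and (H′3) hold, with independent samples, and set*
$$C_2=(2\beta+2)^{\frac{\beta}{2\beta+1}}C_0,\qquad C_3=\left[2\Big(\frac{1+\sqrt{2\beta+2}}2\Big)^{\frac{2\beta}{2\beta+1}}-1\right]C_0>C_2.$$
*Suppose that the bands $T_n\pm x\psi_n$, with $x>0$, are asymptotic almost sure at every $\mu\in\mathcal F^\circ$. Then $x\ge C_2$. If moreover $(T_n)$ has constant $C_0$ at every such $\mu$, then $x\ge C_3$.*

*Both bounds are sharp. For one sequence of estimators, every $x>C_2$ works. For another, which has constant $C_0$, every $x>C_3$ works.*

For $\beta=2$, the ratios of $C_1,C_2,C_3$ to $C_0$ are about $1.149$, $2.048$ and $2.093$.

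## 3. Proofs

We write $\varphi$ for the standard normal density. On an interval $I$ of length one,
$$\max_{j\le m}\sup_I|H^{(j)}|\le C_\beta\big([H]+\|H\|_{L^2(I)}\big).\tag{3}$$
Indeed, $H$ is within $[H]$ of its Taylor polynomial in $C^m(I)$, and all norms on polynomials of degree at most $m$ are equivalent. Together with scaling, (3) also gives $\kappa>0$.

### 3.1. Proof of Theorems 1 and 2

We first state four lemmas.

**Lemma 1.** *Let $z,\varrho>0$.*

*(i) If $\varrho>\sqrt{J(z)}$, there is $G\in C_c^\infty(\mathbb R)$ with $[G]\le L$, $2G(0)>z$ and $\sqrt2\|G\|_2<\sigma\varrho$.*

*(ii) If $\varrho<\sqrt{J(z)}$, there are $S>0$, $\Delta\ge0$ and a smooth kernel $K$ supported in $[-S,S]$ such that*
$$2\Delta+\sqrt2\,\sigma\varrho\|K\|_2<z,$$
*and $|\int KH-H(0)|\le\Delta$ for every $H$ on $[-S,S]$ with $[H]\le L$.*

For Lemmas 2 and 3, assume (H1), (H2) and (H′3). Fix incompatible requirements $(y,\gamma)$ and $(y',\gamma')$, with $y,y'>0$ and costs $c,c'$. Take $G$ from Lemma 1(i), with $z=y+y'$ and $\varrho=\sqrt c+\sqrt{c'}$, and let $[-S,S]$ contain its support. Choose $\tau>0$ and $D>2S$ such that
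$$\min_{|u|\le\tau}2G(u)>y+y',\qquad L(D-2S)^{\beta-m}\ge2\|G^{(m)}\|_\infty.$$

Given an interval $I\subset[1/4,3/4]$ and $b>0$, set $N=\lfloor|I|/(Db)\rfloor$. Let $s_1,\dots,s_N$ be the midpoints of $N$ adjacent subintervals of $I$ of length $Db$. For $\theta\in\{-1,1\}^N$, set
$$g_j(t)=b^\beta G\Big(\frac{t-s_j}b\Big),\qquad g_\theta=\sum_{j=1}^N\theta_jg_j.$$
The choice of $D$ gives $[g_\theta]\le L$. Moreover, $g_\theta\to0$ in $C^m$ as $b\to0$, uniformly in $\theta$.

For $|u|\le\tau$, define
$$R_n(\mu,u)=\frac{e^{\gamma w_n}}N\sum_{j=1}^N\mathbb P_\mu\big(v_n|T_n-\mu|(s_j+bu)>y\big)$$
if the first requirement is pointwise, and $R_n(\mu,u)=e^{\gamma w_n}q_n(\mu,y)$ if it is uniform. Define $R_n'$ in the same way from the second requirement.

**Lemma 2.** *Fix $I$, and let $n\to\infty$ and $b/b_n\to1$. Eventually, for every estimator, every continuous $f$ vanishing on $I$ and every $|u|\le\tau$,*
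$$2^{-N}\sum_\theta(R_n+R_n')(f+g_\theta,u)\ge\frac1{20}.$$

Let $P_n$ and $P_n'$ each denote $p_n$ or $q_n$, according to the types of the two requirements. Set
$$Q_n(\mu)=e^{\gamma w_n}P_n(\mu,y)+e^{\gamma'w_n}P'_n(\mu,y').$$

**Lemma 3.** *Let $\mathcal N_l$ be nonempty finite sets of integers such that $\min\mathcal N_l\to\infty$ and $\max_{\mathcal N_l}v_n/\min_{\mathcal N_l}v_n\to1$. For every sequence of estimators, there is $\mu\in\mathcal F^\circ$ such that the average of $Q_n(\mu)$ over $n\in\mathcal N_l$ exceeds $1/21$ for infinitely many $l$.*

Finally, let $\bar Y_i$ be $Y_i$ clipped to $[-v_n,v_n]$, and set
$$\hat\mu_K(t)=\frac1{nb_n}\sum_{i=1}^nK\Big(\frac{t_i-t}{b_n}\Big)\bar Y_i.$$

**Lemma 4.** *Let (H1)–(H3) hold, and take $K,\Delta$ as in Lemma 1(ii). Let $r>0$ and $y>\Delta+\sqrt2\sigma r\|K\|_2$. There is $\eta>0$ such that, for either sign and large $n$, uniformly over $\mathcal F$ and $\mathcal P$,*
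$$\sup_{t\in\mathcal E_n}\mathbb P_\mu\big(\pm v_n(\hat\mu_K-\mu)(t)>y\big)\le e^{-(r^2+\eta)w_n},$$
$$\mathbb P_\mu\Big(\sup_{t\in\mathcal E_n}\pm v_n(\hat\mu_K-\mu)(t)>y\Big)\le e^{-(r^2-\lambda+\eta)w_n}.$$

#### 3.1.1. Proof of Lemma 1

(i) By the definition and continuity of $J$, there is $H$ with $[H]<2L$, $H(0)>z$ and $\|H\|_2<\sqrt2\sigma\varrho$. By (3), its derivatives up to order $m$ are bounded.

Take $\zeta\in C_c^\infty$ with $0\le\zeta\le1$ and $\zeta(0)=1$. Leibniz's formula gives
$$[\zeta(\cdot/M)H]\le[H]+O(M^{m-\beta})\qquad(M\to\infty).$$
The three strict inequalities therefore survive this cutoff for large $M$. They also survive convolution with a smooth probability density of small support. Half of the resulting function is the required $G$.

(ii) Choose $z'<z$ with $\varrho<\sqrt{J(z')}$. For some $S_0$, every $H$ on $[-S_0,S_0]$ satisfies
$$|H(0)|\le z'\max\left\{\frac{[H]}{2L},\ \frac{\|H\|_2}{\sqrt2\sigma\varrho}\right\}.\tag{4}$$
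Otherwise, normalize counterexamples so that the maximum is one, and let $S_0\to\infty$. By (3) and the Arzelà–Ascoli theorem, we obtain $H$ on $\mathbb R$ with $[H]\le2L$, $\|H\|_2\le\sqrt2\sigma\varrho$ and $|H(0)|\ge z'$. This contradicts $\varrho^2<J(z')$.

On pairs $(H_1,H_2)$, with $[H_1]<\infty$ and $H_2\in L^2[-S_0,S_0]$, consider the seminorm
$$z'\max\left\{\frac{[H_1]}{2L},\ \frac{\|H_2\|_2}{\sqrt2\sigma\varrho}\right\}.$$
By (4), it dominates the functional $(H,H)\mapsto H(0)$ on the diagonal. A Hahn–Banach extension splits into two functionals whose dual norms add up to at most one. Hence there are $s\in[0,1]$ and $K_0\in L^2[-S_0,S_0]$ such that
$$\Big|H(0)-\int K_0H\Big|\le\frac{sz'[H]}{2L},\qquad\sqrt2\sigma\varrho\|K_0\|_2\le(1-s)z'.$$

Let $\omega\in C_c^\infty$ have integral one and vanishing moments of orders $1,\dots,m$. Set $K=K_0*\epsilon^{-1}\omega(\cdot/\epsilon)$ and $S=S_0+1$. As $\epsilon\to0$, we have $\|K\|_2\to\|K_0\|_2$. Taylor's formula gives $\int(K-K_0)H=O(\epsilon^\beta)$, uniformly for $[H]\le L$. The claim follows for small $\epsilon$, with $\Delta=sz'/2+O(\epsilon^\beta)$. ∎

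#### 3.1.2. Proof of Lemma 2

Give $\theta$ the uniform distribution. The quantity to be bounded is then the expectation of a sum of two losses. Set
$$d_j^2=\sigma^{-2}\sum_ig_j(t_i)^2,\qquad Z_j=\frac1{\sigma^2d_j}\sum_iY_ig_j(t_i).$$
The pairs $(\theta_j,Z_j)$ are independent, and $Z_j$ has law $\mathcal N(\theta_jd_j,1)$ given $\theta_j$. Given all the observations $Y$, the signs remain independent, and
$$\pi_j^\pm:=\mathbb P(\theta_j=\pm1\mid Y)=\frac{\varphi(Z_j\mp d_j)}{\varphi(Z_j-d_j)+\varphi(Z_j+d_j)}.$$

*Step 1: conditional losses.* Put $u_j=s_j+bu$. Eventually $2v_ng_j(u_j)>y+y'$. Let $\mathcal J$ be the set of indices $j$ with $T_n(u_j)>-g_j(u_j)+y/v_n$.

If $j\in\mathcal J$ and $\theta_j=-1$, the error at $u_j$ exceeds $y/v_n$. If $j\notin\mathcal J$ and $\theta_j=1$, it exceeds $y'/v_n$. Set
$$\Sigma=\sum_{j\in\mathcal J}\pi_j^-,\qquad\Sigma'=\sum_{j\notin\mathcal J}\pi_j^+.$$
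Given $Y$, the first loss has expectation at least $e^{\gamma w_n}\Sigma/N$ in the pointwise case, and at least $e^{\gamma w_n}(1-e^{-\Sigma})$ in the uniform case.

Let $A=e^{\gamma w_n}$ in the pointwise case and $A=Ne^{\gamma w_n}$ in the uniform case. Define $A'$ likewise, and put $\Lambda=e^{\min(\gamma,\gamma')w_n}\ge1$. Since $1-e^{-s}\ge\frac12\min(1,s)$, the first conditional loss is at least $\frac12\min(\Lambda,A\Sigma/N)$ in both cases. The analogous bound holds for the second. Their sum is therefore at least
$$\frac12\min\Big(\Lambda,\frac{A\Sigma+A'\Sigma'}N\Big)\ge\frac\Lambda2\min\Big(1,\sum_jX_j\Big),\qquad X_j=\frac{\min(A\pi_j^-,A'\pi_j^+)}{N\Lambda}.$$

*Step 2: removing the conditioning.* The $X_j$ are independent and do not involve the estimator. They lie in $[0,1]$, because $\min(A,A')\le N\Lambda$. Hence
$$\mathbb E\min\Big(1,\sum_jX_j\Big)\ge1-\prod_j(1-\mathbb EX_j)\ge\frac12\min\Big(1,\sum_j\mathbb EX_j\Big).$$
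The expected sum of the losses is thus at least $\frac14\min(1,\min_je_j)$, where
$$e_j=N\Lambda\,\mathbb EX_j=\frac12\int_{\mathbb R}\min\{A\varphi(s),A'\varphi(2d_j-s)\}\,ds.$$

*Step 3: one bump.* By (H1), $\log A/w_n\to c$ and $\log A'/w_n\to c'$. Since $nb\to\infty$, Riemann sums give, uniformly in $j$,
$$\frac{2d_j}{\sqrt{2w_n}}\to\delta:=\frac{\sqrt2\|G\|_2}\sigma<\sqrt c+\sqrt{c'}.$$
By symmetry of the integral, we may assume $c'>0$. Write $\delta=r+r'$, with $(r,r')$ proportional to $(\sqrt c,\sqrt{c'})$. Then $r'^2<c'$, and either $r^2<c$ or $r=c=0$.

Uniformly for $|s-r\sqrt{2w_n}|\le1$,
$$A'\varphi(2d_j-s)=\exp\{w_n(c'-r'^2+o(1))\}\to\infty.$$
On the same interval, $A\varphi(s)\to\infty$ if $c>0$, and $A\varphi(s)\ge\varphi(1)$ if $c=0$. So eventually $e_j\ge\varphi(1)>1/5$ for all $j$. ∎

#### 3.1.3. Proof of Lemma 3

Let $\bar Q_l(\mu)$ be the average in question. It is lower semicontinuous in $\mu$ for the sup-norm. Indeed, for fixed $n$, the law of the observations is continuous in total variation, and the noncoverage events are defined by strict inequalities, so Fatou's lemma applies.

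Set $I_k=\frac12+4^{-k}[\frac12,1]$ for $k\ge1$. We construct smooth functions $f_k$ supported in $I_k$, increasing indices $l_k$, and numbers $\epsilon_k>0$.

Suppose the first $k-1$ steps are done. Apply Lemma 2 with $I=I_k$, $f=f_1+\dots+f_{k-1}$, $u=0$ and $b=b_{\min\mathcal N_l}$. For large $l$, its conclusion holds for all $n\in\mathcal N_l$, with the same functions $g_\theta$. Since $Q_n\ge R_n+R_n'$, some $\theta$ satisfies $\bar Q_l(f+g_\theta)\ge1/20$.

Let $f_k$ be this $g_\theta$, with $l=l_k$ so large that
$$\max_{j\le m}\|f_k^{(j)}\|_\infty\le\min\{L\,32^{-k},B,\epsilon_1,\dots,\epsilon_{k-1}\}.$$
Then choose $\epsilon_k$ so that $\bar Q_{l_k}>1/21$ on the closed ball of radius $\epsilon_k$ around $f_1+\dots+f_k$.

The series $\mu=\sum_kf_k$ converges in $C^m$. Its terms have disjoint supports, so $\|\mu\|_\infty\le B$ and $\mu$ belongs to each of these balls. Thus $\bar Q_{l_k}(\mu)>1/21$ for all $k$.

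It remains to check smoothness. If $s\in I_k$ and $t\in I_j$ with $j>k$, then $|s-t|\ge4^{-k-1}$, so
$$|\mu^{(m)}(s)-\mu^{(m)}(t)|\le2L\,32^{-k}\le L|s-t|\le L|s-t|^{\beta-m}.$$
For any other pair of points, at most one term of the series contributes, and $[f_k]\le L$. Hence $[\mu]\le L$. Finally, $\mu$ is smooth away from $1/2$, and $\mu^{(m)}(t)=o(|t-1/2|)$. So $\mu\in\mathcal F^\circ$. ∎

#### 3.1.4. Proof of Lemma 4

All estimates below are uniform over $\mathcal F$, $\mathcal P$ and $t\in\mathcal E_n$, and we take $v_n>B$.

*Bias.* By uniform integrability,
$$|\mathbb E\bar Y_i-\mu(t_i)|\le\mathbb E\big[|\varepsilon_i|\mathbf 1_{|\varepsilon_i|>v_n-B}\big]=o(1/v_n).$$
By (3), the functions in $\mathcal F$ are uniformly Hölder of order $\min(\beta,1)$. Replacing the sum by an integral therefore costs $O((nb_n)^{-1}+n^{-\min(\beta,1)})$, which is $o(1/v_n)$ by (H1).

By (H2), $H(u)=v_n\mu(t+b_nu)$ is eventually defined on $[-S,S]$, and $[H]\le L$. Hence
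$$v_n|\mathbb E\hat\mu_K(t)-\mu(t)|\le\Delta+o(1).\tag{5}$$

*Fluctuation at a point.* The variables $\xi_i=\bar Y_i-\mathbb E\bar Y_i$ have variance at most $\sigma^2$ and satisfy $|\xi_i|\le\min(2v_n,|\varepsilon_i|+\sigma)$. The inequality $e^s\le1+s+\frac12s^2e^{|s|}$ and uniform integrability give, uniformly for bounded $a$,
$$\log\mathbb Ee^{a\xi_i/v_n}\le\frac{a^2(\sigma^2+o(1))}{2v_n^2}.$$
Put $V_K=v_n(\hat\mu_K-\mathbb E\hat\mu_K)$. For each fixed real $a$, it follows that
$$\log\mathbb Ee^{aw_nV_K(t)}\le\tfrac12w_n\big(a^2\sigma^2\|K\|_2^2+o(1)\big).\tag{6}$$
Markov's inequality then yields, for $z>0$,
$$\mathbb P(\pm V_K(t)>z)\le\exp\Big\{-w_n\Big(\frac{z^2}{2\sigma^2\|K\|_2^2}-o(1)\Big)\Big\}.\tag{7}$$
Together with (5), this proves the first bound.

*Supremum.* Cover $\mathcal E_n$ by $O(1/(\epsilon b_n))=e^{(\lambda+o(1))w_n}$ subintervals of length $\epsilon b_n$. Since $V_K'=-V_{K'}/b_n$, the oscillation of $V_K$ on one of them is at most $\epsilon$ times the average of $|V_{K'}|$ over it.

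By Jensen's inequality and (6) applied to $K'$, this oscillation exceeds $\sqrt\epsilon$ with probability at most $2\exp\{-w_n(\epsilon^{-1/2}-C)\}$, where $C$ does not depend on $\epsilon$. Fix $\epsilon$ so small that
$$\epsilon^{-1/2}-C>r^2,\qquad z:=y-\Delta-2\sqrt\epsilon>\sqrt2\sigma r\|K\|_2.$$
Applying (7) at the left endpoints, a union bound and (5) give the second bound. ∎

#### 3.1.5. Proof of Theorem 1

Let $(x,\gamma)$ and $(x',\gamma')$ be incompatible. By continuity of $J$, they remain so when $x,x'$ are replaced by slightly larger $y,y'$. Lemma 3, with $\mathcal N_l=\{l\}$, gives $\mu\in\mathcal F^\circ$ for which $Q_n(\mu)$ does not tend to zero. One of the two requirements is therefore not met at $\mu$. ∎

#### 3.1.6. Proof of Theorem 2

We may assume the family is nonempty. Consider all pairs $(y,r)$ of positive rationals such that
$$y>x\qquad\text{and}\qquad r<\sqrt c+\sqrt{J(y-x)}$$
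for some requirement of the family with half-width $x$ and cost $c$. Enumerate them as $(y_i,r_i)_{i\ge1}$. By (1) and superadditivity,
$$r_i+r_j<\sqrt{J(y_i+y_j)}\qquad\text{for all }i,j.$$

For each ordered pair $(i,j)$, apply Lemma 1(ii) with $z=y_i+y_j$ and $\varrho=r_i+r_j$. It provides $K$ and $\Delta$, depending on $(i,j)$, for which we can choose a real $a_{ij}$ with
$$y_i+a_{ij}>\Delta+\sqrt2\sigma r_i\|K\|_2,\qquad y_j-a_{ij}>\Delta+\sqrt2\sigma r_j\|K\|_2.$$
Set $U_{ij}=\hat\mu_K+a_{ij}/v_n$. Lemma 4 controls the event $v_n(U_{ij}-\mu)<-y_i$ with $r=r_i$, and the event $v_n(U_{ij}-\mu)>y_j$ with $r=r_j$.

Define the continuous estimator
$$T_n^{k}(t)=\max_{i\le k}\ \min_{j\le k}U_{ij}(t).$$
For every $i\le k$,
$$\min_{j\le k}U_{ij}\le T_n^k\le\max_{j\le k}U_{ji}.$$
An error larger than $y_i/v_n$ thus forces one of $2k$ events, each controlled with $r=r_i$. So there is $n_k$ such that, for $n\ge n_k$ and $i\le k$, the estimator $T_n^k$ satisfies
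$$p_n(\mu,y_i)\le e^{-r_i^2w_n},\qquad q_n(\mu,y_i)\le e^{-(r_i^2-\lambda)w_n},\tag{8}$$
uniformly over $\mathcal F$ and $\mathcal P$.

Take $(n_k)$ increasing, and set $T_n=T_n^k$ for $n_k\le n<n_{k+1}$. For each $i$, this estimator satisfies (8) for all large $n$.

Now take a requirement $(x,\gamma)$ with cost $c$, and let $y>x$. Some $i$ satisfies $y_i\le y$ and $r_i^2>c$. The conclusion follows with $\eta=r_i^2-c$. ∎

### 3.2. Proof of Corollaries 1 and 2

*Corollary 1.* Suppose that $s_n\ge\epsilon w_n$ along a subsequence, with $\epsilon>0$. Put $\gamma=\epsilon ax^2/2$. The LDP gives $q_n(\mu,x)=o(e^{-\gamma w_n})$ along this subsequence, for every $\mu\in\mathcal F^\circ$.

For small $x>0$, we have $4\gamma>J(2x)$, so the uniform requirement $(x,\gamma)$ is incompatible with itself. This contradicts Lemma 3, applied to the singletons of the subsequence. ∎

*Corollary 2.* If $\Gamma$ is attainable, all the uniform requirements $(x,\gamma)$ with $0\le\gamma<\Gamma(x)$ are met. Theorem 1 gives (2).

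Conversely, apply Theorem 2 to the uniform requirements $(x,\Gamma(x))$. The level at $x$ is at least $\Gamma(x')$ for every $x'<x$ in $\mathcal X$, and we let $x'\uparrow x$.

Now let $\lambda=0$ and $F(x)=\frac12\sqrt{J(2x)}$, so that $F^2=2^{1/\beta}J$. Condition (2) reads
$$\sqrt{\Gamma(x)}+\sqrt{\Gamma(y)}\le2F\Big(\frac{x+y}2\Big).$$
Taking $x=y$ gives $\sqrt\Gamma\le F$. Strict convexity of $F$ excludes equality at two points. For equality at one point, take $\sqrt\Gamma$ to be the tangent to $F$ there, on the open set where that tangent is positive. This proves (i).

For (ii), letting $y\to0$ in (2) gives $\Gamma\le J$, and $J$ satisfies (2) by superadditivity.

For (iii), condition (2) says that $\sqrt s\le(1+u)^\nu/(1+u^\nu)$ for $1\le u<M$. The right-hand side is continuous and decreasing in $u$. ∎

### 3.3. Proof of Corollaries 3 and 4

The constants satisfy
$$J(2C_0)=4\lambda,\quad J(C_1)=\lambda,\quad J(2C_2)=4(1+\lambda),\quad\sqrt{J(C_0+C_3)}=\sqrt\lambda+\sqrt{1+\lambda}.\tag{9}$$
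The inequality $C_3>C_2$ follows from strict concavity of $s\mapsto s^{2\beta/(2\beta+1)}$.

#### 3.3.1. The price of pointwise accuracy

If $C<C_1$, the pointwise requirement $(0,0)$ and the uniform requirement $(C,0)$ are incompatible by (9). Theorem 1 gives (i).

For (ii), suppose again that $C<C_1$. Choose $y>0$ and $y'>C$ so that the pointwise requirement $(y,0)$ and the uniform requirement $(y',0)$ are incompatible. Apply Lemma 2 with $I=[1/4,3/4]$, $f=0$ and $b=b_n$. For large $n$, all the $g_\theta$ belong to $\mathcal F$. Averaging over $|u|\le\tau$ and using Markov's inequality, we get
$$\frac1{20}\le\sup_{\mathcal F}q_n(\mu,y')+\frac{v_n}{2\tau Nb_n\,y}\sup_{\mathcal F}\mathbb E_\mu\int_{\mathcal E_n}|T_n-\mu|.$$
Since $Nb_n$ is bounded away from zero, the right-hand side tends to zero. This is a contradiction.

For (iii), consider the pointwise requirements $(x,J(x))$, $x\ge0$, together with the uniform requirement $(C_1,0)$. They are pairwise compatible by (9) and superadditivity. Let $T_n$ be the estimator of Theorem 2, clipped to $[-B,B]$. Clipping does not increase any error.

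Choose $x$ with $J(x/2)=1$. For fixed $\eta>0$ and large $n$, uniformly in $\mu$ and $t$,
$$\mathbb E_\mu\Big[|T_n(t)-\mu(t)|^2\mathbf 1_{|T_n(t)-\mu(t)|>\eta\psi_n}\Big]\le x^2\psi_n^2n^{-J(\eta/2)}+\frac{4B^2}n=o\big(n^{-2\beta/(2\beta+1)}\big).$$
The left-hand side therefore remains $o(n^{-2\beta/(2\beta+1)})$ when $\eta$ is replaced by a sequence $\eta_n$ that tends to zero slowly enough.

Let $T_n^*(t)$ be the point of $[T_n(t)-\eta_n\psi_n,\ T_n(t)+\eta_n\psi_n]$ nearest to $\widetilde T_n(t)$. Then $T_n^*$ has constant $C_1$ uniformly over $\mathcal F$. If this interval contains $\mu(t)$, the error of $T_n^*(t)$ is at most that of $\widetilde T_n(t)$. Otherwise it is at most twice that of $T_n(t)$. This proves (iii). ∎

#### 3.3.2. Asymptotic almost sure confidence regions

By independence and the Borel–Cantelli lemmas, the bands are asymptotic almost sure at $\mu$ if and only if $\sum_nq_n(\mu,x)<\infty$. Suppose this holds at every $\mu\in\mathcal F^\circ$.

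The sets $\mathcal N_l=\{n:l\le n\le l+l/\log l\}$, $l\ge3$, satisfy the conditions of Lemma 3. For $0\le\gamma<1$, the average of $n^\gamma q_n(\mu,x)$ over $\mathcal N_l$ is at most
$$(2l)^\gamma\,\frac{\log l}l\sum_nq_n(\mu,x),$$
which tends to zero.

If $x<C_2$, then by (9) the uniform requirement $(x,\gamma)$ is incompatible with itself for some $\gamma<1$. This contradicts Lemma 3.

If $x<C_3$, the uniform requirements $(x,\gamma)$ and $(y',0)$ are incompatible for some $\gamma<1$ and $y'>C_0$. When $(T_n)$ has constant $C_0$, we also have $q_n(\mu,y')\to0$, and Lemma 3 is again contradicted.

For sharpness, apply Theorem 2 first to the uniform requirement $(C_2,1)$, and then to the pair of uniform requirements $(C_0,0)$ and $(C_3,1)$. Compatibility follows from (9) and $C_3>C_2$. For $x>C_2$ in the first case, and $x>C_3$ in the second, we obtain $q_n(\mu,x)\le n^{-1-\eta}$ for some $\eta>0$ and all large $n$. This is summable. ∎
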